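# Active Learning of Causal Networks with Latent Variables by Quasi-experiments Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A quasi-experiment encourages a variable without controlling it. When latent variables are present, existing methods for such experiments generally yield an equivalence class of graphs and bounds on causal effects. In this paper, we show that this limitation disappears when quasi-experiments on different variables are crossed and their number is chosen sequentially. The encouragements may be arbitrarily weak and of unknown form, provided that they are non-degenerate. For any finite causal network, with unknown graph and unknown numbers of latent states, we give a stopping rule and a complete identification method: it either returns a requested causal effect or shows that no quasi-experiments on the same variables determine it. If all observed variables can be encouraged and the latent variables are confounders, then every interventional distribution is identified. If the confounders are in canonical form, so is the whole graph, including each latent node, its children and its number of states. We give a sequential design whose number of encouragements per variable is optimal in the worst case, and we prove that no finite batch design works for all networks. Finally, we give a sample size bound for sparse networks and, under a richness condition, a consistent estimator for confounders with arbitrary state spaces.

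**Keywords:** active learning, causal networks, identifiability, latent variables, optimal design, quasi-experiment, structural learning

## 1. Introduction

Causal networks are used to predict how a system responds to interventions (Pearl, 2000). Observation seldom determines a network, and randomization is often impossible. He and Geng (2008) therefore studied both randomized experiments and quasi-experiments, such as offering a vaccine at a discount. They showed that either kind can orient an essential graph, and they proposed batch and sequential designs. Hauser and Bühlmann (2014), Choo et al. (2022) and Wienöbst et al. (2023) developed the design theory further. This work assumes that there are no latent variables, which He and Geng named as the obstacle to applying their method.

With latent variables, the two kinds of experiment have appeared to be very unequal. Kocaoglu et al. (2017) recovered direct causes and confounded pairs by randomization. Ansanelli et al. (2024) determined which latent structures can be separated by observing and forcing values. For quasi-experiments, Kocaoglu et al. (2019) characterized the equivalence class defined by conditional independences and invariances, and Hou et al. (2026) identified a maximal ancestral graph from one intervention per variable. Such a graph need not distinguish a direct cause from an inducing path. For causal effects, an encouragement generally gives only bounds (Balke and Pearl, 1997). Point identification has relied on monotone responses (Imbens and Angrist, 1994; Heckman and Pinto, 2018), on restrictions of the outcome equation (Chernozhukov and Hansen, 2005; Vytlacil and Yildiz, 2007), or on proxies that are as rich as the confounder and have known positions in the graph (Miao et al., 2018).

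In this paper, we show that quasi-experiments can replace randomized experiments in the presence of latent variables. The observed distribution is linear in the mechanism of each variable. A signed combination of encouragements that puts all probability on $X=a$ is therefore a candidate for the experiment that sets $X=a$. The candidate may be wrong, because the cancellation may hold on average without holding in each latent stratum. Our main observation is that encouragements of the *other* variables serve as test functions that expose this failure. We also show that a rank condition on the data reveals when there are enough of them. The observed variables may all be binary, however many states the confounders have.

Several ingredients have precedents. Han and Xu (2023) combined distributions across the values of an instrument, under an assumed relation between treated and untreated outcomes. Vytlacil and Yildiz (2007) used a covariate that shifts the outcome in a weakly separable model. Allman et al. (2009) used generic ranks to identify latent class models. In physics, Mazurek et al. (2021) inferred a hidden dimension from the rank of a table of uncalibrated experiments, and Temme et al. (2017) simulated ideal operations by signed mixtures of known noisy ones. To our knowledge, neither a complete identification method for non-degenerate quasi-experiments nor the recovery of a whole confounded network from them has been given before.

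Section 2 defines the model. Section 3 presents the stopping rule, the identification theorem and structural learning. Section 4 treats batch and sequential designs, and Section 5 treats finite samples. Section 6 concludes. All theorems are proved in the Appendix.

## 2. Causal DAGs with Latent Variables and Quasi-experiments

A *network* is a directed acyclic graph (DAG) with a conditional distribution for each node given its parents. Its nodes are observed variables $X=(X_1,\dots,X_n)$ that are *manipulable* by encouragement, a possibly empty vector $O$ of other observed variables, and latent variables. Until Section 5.2, every node has finitely many states. The learner knows neither the graph nor the latent variables.

Let $X_i$ have $c_i\ge2$ states, and let $Z_i$ be the vector of all its parents, observed or latent. A *mechanism* for $X_i$ is a conditional distribution $f(a|z)$ of $X_i$ given $Z_i$. A *signed mechanism* is a real array $\phi(a|z)$ whose total $s(\phi)=\sum_a\phi(a|z)$ does not depend on $z$. The signed mechanisms form a vector space $\mathcal M_i$, which is spanned by the mechanisms. The intervention $do(X_i=a)$ installs the mechanism $\delta_a(b|z)=1\{b=a\}$.

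Let $\mu(z,o|x)$ be the probability of $(Z_1,\dots,Z_n,O)=(z,o)$ under $do(X=x)$. Define the multilinear map

$$T(\phi_1,\dots,\phi_n)(x,o)=\sum_z\mu(z,o|x)\prod_{i=1}^n\phi_i(x_i|z_i).\tag{1}$$

Summing the truncated factorization over the latent variables gives the following standard fact.

**Lemma 1** *(Pearl, 2000) If each $X_i$ follows a mechanism $f_i$ and all other nodes are unchanged, then $(X,O)$ has distribution $T(f_1,\dots,f_n)$.*

By multilinearity, the entries of $T(\phi_1,\dots,\phi_n)$ sum to $\prod_i s(\phi_i)$.

A quasi-experiment on $X_i$ replaces its natural mechanism $f_i^0$ by another mechanism with the same parents. The available encouragements produce unknown mechanisms $f_i^1,f_i^2,\dots$. We call $f_i^j$ the $j$th *level* of $X_i$. An *arm* $\mathbf j=(j_1,\dots,j_n)$ applies one level to each variable and has distribution

$$P_{\mathbf j}=T(f_1^{j_1},\dots,f_n^{j_n}).$$

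The *design* $(m_1,\dots,m_n)$ consists of the arms with $0\le j_i<m_i$ for all $i$. In Sections 3 and 4, running an arm reveals its distribution.

**Definition 2** *The levels are non-degenerate if the $f_i^j$ with $j\ge1$ are independent, and those of each $X_i$ have a common law that gives probability zero to every proper linear subspace of $\mathcal M_i$.*

This condition takes the place of faithfulness. It holds for any law with a density on the set of mechanisms, however concentrated near $f_i^0$.

A single incentive of variable size can also satisfy it. Let $X_i$ be binary, with distinct positive natural odds $o_z$, and suppose that a discount multiplies all odds by $t$. The functions $to_z/(1+to_z)$ of $t$ have distinct poles, so a nontrivial affine relation among them holds for only finitely many $t$. Any atomless law for $t$ thus gives non-degenerate levels. The learner need not know this functional form.

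The condition does exclude latent strata that ignore every encouragement. Such strata are allowed in the model of Balke and Pearl (1997), so our results do not conflict with the sharpness of their bounds.

## 3. Active Learning of Causal Effects and Structures via Quasi-experiments

In this section, we first decide when to stop adding levels. We then synthesize randomized experiments from the arms, and finally we recover the graph.

### 3.1 Saturation of a Design

The $j$th *slice* of $X_i$ in a design is the array of all probabilities $P_{\mathbf j}(x,o)$ with $j_i=j$.

**Algorithm 1** Saturating a design

**Input:** The manipulable variables and a supply of levels for each.

**Output:** A design and the distributions of its arms.

1. Set $m_i=1$ for all $i$, and observe the natural arm.
2. While some $X_i$ has linearly independent slices, increase $m_i$ by one and run the new arms.

Let $\mathcal K_i$ consist of the $\phi\in\mathcal M_i$ for which $T$ vanishes whenever its $i$th argument is $\phi$. No experiment can distinguish mechanisms that are congruent modulo $\mathcal K_i$. Put $d_i=\dim(\mathcal M_i/\mathcal K_i)$.

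**Theorem 3** *Let the levels be non-degenerate. With probability one, Algorithm 1 stops with $m_i=d_i+1$ for every $i$, and the levels of $X_i$ in the final design span $\mathcal M_i$ modulo $\mathcal K_i$.*

The slices of one variable can be dependent merely because the other variables have too few levels. Theorem 3 says that this cannot happen for all variables at once.

### 3.2 Synthesis of Randomized Experiments

Fix a set $S\subseteq\{1,\dots,n\}$, values $a_S$ and a real function $q$. We wish to find

$$\psi=E\{q(X,O)\mid do(X_S=a_S)\}.$$

For $i\in S$, call weights $w_i=(w_{i,0},\dots,w_{i,m_i-1})$ *calibrated* if they sum to one and the weighted sum of the slices of $X_i$ vanishes wherever $x_i\ne a_i$. These are linear equations with observed coefficients, and the weights may be negative. For $w=(w_i)_{i\in S}$, put

$$\psi(w)=\sum_{\mathbf j:\ j_l=0\text{ for }l\notin S}\ \prod_{i\in S}w_{i,j_i}\sum_{x,o}q(x,o)P_{\mathbf j}(x,o).\tag{2}$$

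**Theorem 4** *Consider any finite network with non-degenerate levels, and run Algorithm 1. With probability one, calibrated weights exist and one of the following cases holds. The case depends on the network and the query, but not on the levels drawn.*

(i) *The value $\psi(w)$ is the same for all calibrated $w$, and it equals $\psi$.*

(ii) *The value $\psi(w)$ varies over calibrated $w$. If all levels are bounded below by a positive constant, there is then another finite network, with non-degenerate levels, that has the same distribution in every arm of every design but a different value of $\psi$.*

Thus the method is complete: when it fails, neither another analysis nor further levels can succeed. The lower bound in (ii) says that no encouragement comes close to forcing a value. Since (2) is affine in each $w_i$, the two cases can be distinguished by evaluating it on affine bases of the calibrated sets.

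Theorem 4 allows latent mediators and variables that cannot be manipulated. The next result gives a local condition for success.

**Theorem 5** *Suppose that, for each $i\in S$, every latent parent of $X_i$ is also a parent of some other manipulable variable. Then case* (i) *holds for all $a_S$ and $q$.*

The other variable can be the outcome, or it can be an otherwise irrelevant binary variable that shares the latent cause. The rest of the network is unrestricted, and the learner need not know which variable plays this role.

**Example 1.** Let $X\to Y$ be binary, with a common latent parent $U$ whose three states have probabilities $(.2,.3,.5)$. Across these states, let

$$P(X=1|U)=(.3,.5,.7),\quad P(Y=1|X=0,U)=(.2,.4,.6),\quad P(Y=1|X=1,U)=(.5,.2,.8).$$

To keep the arithmetic simple, let level $j$ of $X$ add $.1$ to its $j$th probability. Let an encouragement of $Y$ change $(.2,.4,.6)$ to $(.3,.4,.6)$. The learner sees only observable quantities such as those in Table 1.

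| Level of $X$ | $P(X=0)$ | $P(X=0,Y=1)$ | $P(X=0,Y=1)$ with $Y$ encouraged | $P(X=1,Y=1)$ |
|---|---|---|---|---|
| 0 | .44 | .178 | .192 | .340 |
| 1 | .42 | .174 | .186 | .350 |
| 2 | .41 | .166 | .180 | .346 |
| 3 | .39 | .148 | .162 | .380 |

Table 1: Observable probabilities in Example 1.

The only weights that sum to one and cancel the first three probability columns are $(-14,7,5,3)$. Applied to the last column they give $.56$, which is $P(Y=1|do(X=1))$. Without the encouragement of $Y$, the weights $(-14.2,10,1,4.2)$ would also be calibrated, and they give $.614$.

### 3.3 Structural Learning

A *confounder network* is a network in which all observed variables are manipulable, their natural mechanisms are strictly positive, and no latent variable has an observed ancestor. Write $Z_i=(X_{pa(i)},U_i)$, where $U_i$ collects the latent parents. The joint law of $(U_1,\dots,U_n)$ is arbitrary. Let $r_i$ be the rank of the matrix of joint probabilities of $U_i$ and $U_{-i}=(U_l)_{l\ne i}$. An unconfounded variable has $r_i=1$.

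The network is *canonical* if its latent nodes are independent roots, each has at least two states and at least two children, all their states have positive probability, and no two have the same set of children. For $|S|\ge2$, let $k_S$ be the number of states of the latent node whose set of children is $X_S$. Put $k_S=1$ if there is no such node.

Fix a configuration $x^*$, and let $A$ be the array of the numbers $P_{\mathbf j}(x^*)$ with $0\le j_i<r_i$. Let $V_i$ be the space of arrays obtained by multiplying $A$ along its $i$th index by an arbitrary $r_i\times r_i$ matrix. Put $D_S=\dim\bigcap_{i\in S}V_i$. Spaces of this kind are familiar invariants of tensors (see Jelisiejew et al., 2024).

**Theorem 6** *For a confounder network with non-degenerate levels, the following statements hold with probability one.*

(i) *Algorithm 1, applied to the numbers $P_{\mathbf j}(x^*)$ alone, stops with $m_i=r_i+1$ for all $i$.*

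(ii) *In that design, for each fixed $x$, the slices of $X_i$ in the array $P_{\mathbf j}(x)$ satisfy exactly one linear relation up to scale. For $l\ne i$, the edge $X_l\to X_i$ is present if and only if this relation changes when $x_l$ is changed.*

(iii) *If the network is canonical, then*

$$D_S=\prod_{S'\supseteq S}k_{S'}\quad\text{for }|S|\ge3,\qquad D_S=k_S\prod_{S'\supseteq S}k_{S'}\quad\text{for }|S|=2.$$

The equations in (iii) determine every $k_S$, starting with the largest sets. Hence a single DAG is identified, latent nodes included. For example, consider three observed variables with either one four-state common cause or three binary pairwise causes. Both networks have $r_1=r_2=r_3=4$, but $D_{\{1,2,3\}}$ is 4 in the first and 1 in the second.

## 4. Optimal Designs of Quasi-experiments

We now ask how many levels a variable needs. A batch design fixes these numbers in advance, whereas a sequential design chooses them from the data.

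### 4.1 Limits of Batch Designs

**Theorem 7** *Let $X\to Y$ have a common latent parent $U$ with $k\ge2$ states. Let $X$ have $c$ states and $m$ levels, and let $Y$ have $c'$ states and $m'$ levels, counting the natural ones. Regard the law of $U$ and these levels as the parameter. If*

$$m\le(c-1)k\qquad\text{or}\qquad m'(c'-1)\le k-2,$$

*then every measurable function of the arm distributions differs from $P(Y=y|do(X=a))$ at Lebesgue-almost every parameter.*

Every finite batch design therefore fails for large enough $k$, even on two observed variables. The second inequality shows that encouraging $X$ alone is insufficient whenever $k>c'$, however many levels are used. There are only countably many designs, so the same lower bounds apply to sequential procedures.

### 4.2 Optimization for Sequential Designs

For a confounder network, define the *single-world law*

$$R(y|x)=E\prod_{i=1}^nf_i^0(y_i|x_{pa(i)},U_i).$$

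This is the joint law of the values that the variables take naturally when their children receive the values $x$ (Richardson and Robins, 2013). Summing it over $y_S$, with $y_l=x_l$ for $l\notin S$, gives $P(x_{S^c}|do(x_S))$. It also determines effects of treatment on the treated. For treatments with more than two values, these are generally not determined even by observational and randomized data together (Shpitser and Pearl, 2009).

Fix $x$ and $y$, and write $x^{i,b}$ for $x$ with its $i$th coordinate replaced by $b$. If $y_i=x_i$, let $w_i$ put weight one on level 0 and zero elsewhere. Otherwise, require $\sum_jw_{i,j}=0$ and

$$\sum_jw_{i,j}P_{(j,\mathbf j_{-i})}(x^{i,b})+1\{b=y_i\}P_{(0,\mathbf j_{-i})}(x^{i,b})=0\tag{3}$$

for all $b\ne x_i$ and all levels $\mathbf j_{-i}$ of the other variables. Put

$$R_w=\sum_{\mathbf j}\prod_{i=1}^nw_{i,j_i}\,P_{\mathbf j}(x).\tag{4}$$

**Algorithm 2** Sequential design for a confounder network

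**Input:** The observed variables and a supply of levels for each.

**Output:** The single-world law.

1. Run Algorithm 1 on the numbers $P_{\mathbf j}(x^*)$, and set $r_i=m_i-1$.
2. Enlarge the design to $m_i=(c_i-1)r_i+1$.
3. For each $(x,y)$, solve (3) and return (4).

**Theorem 8** *For a confounder network with non-degenerate levels, with probability one the weights in Algorithm 2 exist and are unique, and $R_w=R(y|x)$ for all $x$ and $y$.*

The number of levels of a variable does not depend on its observed parents. In the network of Theorem 7, the treatment has rank $k$, so Algorithm 2 gives it $(c-1)k+1$ levels. One level fewer makes identification fail almost everywhere, even if the graph and $k$ are known. In this worst-case sense the design is optimal.

**Example 1 (continued).** With non-degenerate levels, Algorithm 2 finds that the rank is three and stops with four levels of each variable. By Theorem 7, three levels of $X$ would generically be insufficient, and so would leaving $Y$ untouched.

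## 5. Learning from Finite Samples

A design can be run as one study in which each individual receives a randomly chosen arm. In this section, we replace non-degeneracy by quantitative spanning conditions and dispense with exact rank tests.

### 5.1 Sparse Networks

A full design has exponentially many arms. In a sparse network, only its small margins need to be estimated.

**Theorem 9** *Consider a canonical confounder network in which each $X_i$ has at most $c$ states and at most $d\ge1$ parents, latent ones included. Let every value of each $U_i$ have probability at least $\lambda$. Suppose that each $X_i$ has $m$ levels, and that every mechanism for $X_i$ equals $\sum_jw_jf_i^j$ for some $w$ with $\|w\|_1\le\Lambda$. Assign all levels independently and uniformly to each of $N$ individuals, where*

$$N\ge C\,c^2d^3\,m^{2d+2}\Lambda^{4d+4}\lambda^{-4}\log(ncm/\alpha)$$

*and $C$ is an absolute constant. Given $c,d,\lambda$ and $\Lambda$, one can find all edges between observed variables and all pairs with a common latent parent, with probability at least $1-\alpha$ and in time polynomial in $N$ and $(ncm)^d$.*

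Weak random levels meet this condition. Suppose that $f_i^0\ge\gamma$, and draw $f_i^j-f_i^0$ uniformly from the ball of signed mechanisms with total zero and entries in $[-\gamma,\gamma]$. The dimension of this ball is bounded in terms of $c,d$ and $\lambda$. With these fixed and $m=O(\log(n/\alpha))$, the draws form a $\gamma/2$-net for every $i$ with probability at least $1-\alpha$. Successive approximation writes each point of the ball as a combination of the draws with $\ell_1$ norm at most 2. Hence $\Lambda=1+4/\gamma$ suffices, and the sample size is polylogarithmic in $n$ and polynomial in $1/\gamma$.

### 5.2 Confounders with Arbitrary State Spaces

Now let the $U_i$ take values in arbitrary measurable spaces, and give each variable an infinite list of levels. Call each function $f_i^j(a|v,\cdot)$ of $U_i$ a *profile* of $X_i$, where $v$ is a value of $X_{pa(i)}$. For a profile $g$ and states $a\ne b$, the corresponding *transfer* is the vector of functions that equals $g$ at $a$, $-g$ at $b$ and zero at the other states. The levels are *$\Lambda$-rich* if, for every $i$ and $v$, each transfer is an $L^1$ limit of finite combinations $\sum_jw_jf_i^j(\cdot|v,\cdot)$ with $\|w\|_1\le\Lambda$.

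This too is compatible with arbitrarily weak encouragement. Fix a norm on functions of $U_i$, such as the supremum norm or a Lipschitz norm, and let all profiles have norm at most $L$. Suppose that the differences $f_i^j-f_i^0$ approximate in $L^1$ every perturbation of total zero whose entries have norm at most $\gamma$. Then the levels are $(2L/\gamma)$-rich.

**Theorem 10** *Consider a confounder network with arbitrary latent state spaces and $\Lambda$-rich levels. Assign individuals to arms independently, giving every arm positive probability. There is an estimator, depending only on the data and $\Lambda$, that converges almost surely to the single-world law. Every interventional distribution is therefore consistently estimable.*

## 6. Conclusions

We have shown that crossed quasi-experiments can do the work of randomized experiments when latent variables are present. A rank condition tells the experimenter when to stop. Linear calibration then finds every effect that the quasi-experiments determine. In a confounder network this includes all interventional distributions, and in a canonical one the latent graph is recovered as well. When no bound on the number of latent states is known, no finite batch design can achieve this.

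The results have three main limitations. First, each encouragement must act directly on its own target only, and the responses must be non-degenerate or rich. Like faithfulness, these are assumptions that the data do not establish. Second, weak encouragements need large signed weights, so the bound of Theorem 9 grows quickly with the degree, and Theorem 10 gives no rate. Third, the observed variables are discrete. Continuous treatments and optimal sample sizes are left open.

## Appendix A. Proofs of Theorems

We begin with a consequence of non-degeneracy that is used repeatedly.

**Lemma 11** *Let $L$ be a linear map on $\mathcal M_i$ with $Lf_i^0\ne0$, either fixed or determined by the levels of the other variables. With probability one, for every $m$, the vectors $Lf_i^0,\dots,Lf_i^{m-1}$ span a space of dimension $\min(m,\operatorname{rank}L)$.*

**Proof** Condition on $L$ and on the first $m$ levels. If their images do not span the range of $L$, then the preimage of their span is a proper subspace of $\mathcal M_i$. The next level avoids it with probability one. The claim follows by induction on $m$. ■

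**Proof of Theorem 3.** We use only that $T$ is multilinear and that $T(f_1^0,\dots,f_n^0)\ne0$.

By Lemma 11 for the quotient map, the first $d_i$ levels form a basis modulo $\mathcal K_i$. Any $d_i+1$ slices of $X_i$ are dependent, so the algorithm stops with $m_i\le d_i+1$. It remains to exclude an earlier stop.

For a fixed design, let $F_i$ be the span of the first $m_i$ levels of $X_i$. Let $L_i\phi$ be the map obtained by inserting $\phi$ as the $i$th argument of $T$ and restricting the other arguments to

$$\mathcal M_1\times\dots\times\mathcal M_{i-1}\times F_{i+1}\times\dots\times F_n.$$

Lemma 11 applies to $L_i$. With probability one, its conclusion holds simultaneously for all designs, all $i$ and all orderings of the variables.

Suppose that the algorithm stops at this design. We prove by induction on $i$ that $\operatorname{rank}L_i<m_i$ and $L_i(F_i)=L_i(\mathcal M_i)$. The slices of $X_i$ are dependent. So some combination $\phi\in F_i$ of its levels, with coefficients not all zero, makes $T$ vanish whenever the other arguments lie in the spaces $F_l$. The induction hypothesis for index 1 extends this vanishing from $F_1$ to $\mathcal M_1$. The hypothesis for index 2 then extends it from $F_2$ to $\mathcal M_2$, and so on up to index $i-1$. Thus $L_i\phi=0$, and the images of the $m_i$ levels are dependent. By Lemma 11, $\operatorname{rank}L_i<m_i$ and these images span the range. This completes the induction.

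The kernel of $L_n$ is $\mathcal K_n$, so $m_n>d_n$. Any variable can be placed last, so $m_i>d_i$ for all $i$. ■

**Proof of Theorem 4.** Let $\mathcal N_i(b)$ be the space of functions $\eta$ of $z_i$ such that

$$\sum_{z_i}\mu(z,o|x)\eta(z_i)=0\quad\text{for all }z_{-i},\text{ all }o\text{ and all }x\text{ with }x_i=b.\tag{5}$$

For fixed $x_l$, every function of $z_l$ has the form $\phi_l(x_l|\cdot)$ for some $\phi_l\in\mathcal M_l$, because $c_l\ge2$. By (1), $\phi(b|\cdot)\in\mathcal N_i(b)$ holds exactly when $T$, with $i$th argument $\phi$, vanishes on $\{x_i=b\}$ for all choices of the other arguments. In particular,

$$\mathcal K_i=\{\phi\in\mathcal M_i:\phi(b|\cdot)\in\mathcal N_i(b)\text{ for all }b\}.\tag{6}$$

By Theorem 3, it suffices to let the other arguments range over the levels in the design. Hence $w_i$ is calibrated if and only if $\sum_jw_{i,j}f_i^j$ belongs to

$$\mathcal C_i=\{\phi\in\mathcal M_i:s(\phi)=1,\ \phi(b|\cdot)\in\mathcal N_i(b)\text{ for all }b\ne a_i\}.$$

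This set contains $\delta_{a_i}$. It is invariant under translation by $\mathcal K_i$, since $s$ vanishes on $\mathcal K_i$ by the remark after Lemma 1. By Theorem 3, each member of $\mathcal C_i$ is therefore congruent to a calibrated combination of levels.

For $\phi=(\phi_i)_{i\in S}$, let $\Psi(\phi)$ be the sum of $q$ against $T$, with arguments $\phi_i$ for $i\in S$ and $f_l^0$ for $l\notin S$. The values of $\psi(w)$ over calibrated weights are exactly the values of $\Psi$ on $\prod_{i\in S}\mathcal C_i$. This set of values does not depend on the levels drawn. It contains $\psi=\Psi(\delta)$, where $\delta=(\delta_{a_i})_{i\in S}$. This proves everything except the existence of the network in (ii).

Suppose that $\Psi(\phi)\ne\Psi(\delta)$ for some $\phi\in\prod_{i\in S}\mathcal C_i$. For $i\in S$, let $\theta_i(b|\cdot)=\phi_i(b|\cdot)$ if $b\ne a_i$, and let $\theta_i(a_i|\cdot)=0$. For $i\notin S$, let $\theta_i=0$. Put $\eta_i=\sum_b\theta_i(b|\cdot)$, and define

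$$\tilde\mu(z,o|x)=\mu(z,o|x)\prod_i\{1+t\eta_i(z_i)\},\qquad\tilde f_i^j=\frac{f_i^j+t\theta_i}{1+t\eta_i}.$$

For small $|t|$, all factors $1+t\eta_i$ are positive, and every $\tilde f_i^j$ is a mechanism because the levels are bounded below. The map $f\mapsto\{f+t\,s(f)\theta_i\}/(1+t\eta_i)$ is linear on $\mathcal M_i$ and preserves $s$. It is therefore injective, and hence bijective. So the new levels are non-degenerate.

Next we show that $\tilde\mu$ comes from a network. Number the $X_i$ in a topological order. Let $\mu_i$ be the margin of $\mu$ on $(z_1,\dots,z_i)$, with $\mu_0=1$. It depends on $x$ only through $x_1,\dots,x_{i-1}$. Sum (5) over $z_{i+1},\dots,z_n$ and $o$, with $\eta=\theta_i(b|\cdot)$. Since $\mu_i$ does not depend on $x_i$, we can then sum over $b$ to get $\sum_{z_i}\mu_i\eta_i=0$. Thus the functions $\tilde\mu_i=\mu_i\prod_{l\le i}(1+t\eta_l)$ satisfy $\sum_{z_i}\tilde\mu_i=\tilde\mu_{i-1}$.

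Take nodes in the order $\tilde Z_1,X_1,\dots,\tilde Z_n,X_n,O$, with each $\tilde Z_i$ latent. Give $\tilde Z_i$ the conditional law $\tilde\mu_i/\tilde\mu_{i-1}$ given its predecessors. Give $X_i$ the single parent $\tilde Z_i$ and the levels $\tilde f_i^j$. Give $O$ the conditional law $\tilde\mu/\tilde\mu_n$ given its predecessors, factorized by the chain rule. Conditional laws with zero denominator can be chosen arbitrarily. This finite network realizes $\tilde\mu$.

Its arm distributions are

$$\sum_z\mu(z,o|x)\prod_i\{f_i^{j_i}(x_i|z_i)+t\theta_i(x_i|z_i)\}=P_{\mathbf j}(x,o),$$

because every term containing some $\theta_i$ vanishes by (5). Under $do(X_S=a_S)$, the $i$th factor for $i\in S$ is instead $1\{x_i=a_i\}(1+t\eta_i)$. The signed mechanism $(1+t)\delta_{a_i}-t\phi_i$ also equals $1+t\eta_i$ at $a_i$, and its other entries contribute nothing by (5). The new value of the query is therefore

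$$\Psi\{(1+t)\delta-t\phi\}.$$

This polynomial in $t$ has different values at $0$ and $-1$. So it differs from $\psi$ for all sufficiently small $t\ne0$. ■

**Proof of Theorem 5.** Fix $i\in S$. Under $do(X=x)$, each component of $Z_i$ is a component of $x_{-i}$, of $O$ or of some $Z_l$ with $l\ne i$. Hence at most one value of $z_i$ has $\mu(z,o|x)>0$ in (5). It follows that $\eta\in\mathcal N_i(b)$ exactly when $\eta$ vanishes at every value of $Z_i$ that has positive probability under some $do(X=x)$ with $x_i=b$.

The law of $Z_i$ under $do(X=x)$ does not depend on $x_i$, so $\mathcal N_i(b)$ does not depend on $b$. For $\phi\in\mathcal C_i$, the entries of $\phi-\delta_{a_i}$ at $b\ne a_i$ lie in this common space. So does the entry at $a_i$, which is minus their sum. By (6), $\mathcal C_i=\delta_{a_i}+\mathcal K_i$, and $\Psi$ is constant on $\prod_{i\in S}\mathcal C_i$. ■

For confounder networks we use the following notation. Put $\beta(g_1,\dots,g_n)=E\prod_ig_i(U_i)$. For a signed mechanism of $X_i$, write $\phi[x]=\phi(x_i|x_{pa(i)},\cdot)$. Then

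$$P_{\mathbf j}(x)=\beta(f_1^{j_1}[x],\dots,f_n^{j_n}[x]).\tag{7}$$

Let $\mathcal N_i=\{g:E(g(U_i)|U_{-i})=0\}$. These are exactly the functions that annihilate $\beta$ in its $i$th argument, and $\mathcal N_i$ has codimension $r_i$.

The map $\phi\mapsto\phi[x]$ is onto the functions of $U_i$. Also $f_i^0[x]\notin\mathcal N_i$, because this function is positive. For non-degenerate levels, Lemma 11 shows that almost surely $f_i^0[x],\dots,f_i^{r_i-1}[x]$ form a basis modulo $\mathcal N_i$, for all $i$ and $x$. Consequently, in a design with $m_l\ge r_l$ for all $l$, and for any $x$,

$$g\in\mathcal N_i\iff\beta\big(g,(f_l^{j_l}[x])_{l\ne i}\big)=0\text{ for all }\mathbf j_{-i},\tag{8}$$

where $g$ occupies the $i$th argument.

**Proof of Theorem 6.** For (i), apply the proof of Theorem 3 to the multilinear form $T(\cdot)(x^*)$. It is nonzero at the natural mechanisms, and its $i$th kernel has codimension $r_i$.

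For (ii), equations (7) and (8) show that the relations among the slices are the relations among $f_i^0[x],\dots,f_i^{r_i}[x]$ modulo $\mathcal N_i$. There is exactly one up to scale. It does not involve $x_l$ when $l\notin pa(i)\cup\{i\}$.

Now let $l\in pa(i)$, and let $x'$ differ from $x$ only in coordinate $l$. Condition on the first $r_i$ levels of $X_i$. Let $B\phi$ and $B'\phi$ be the coordinate vectors of $\phi[x]$ and $\phi[x']$ modulo $\mathcal N_i$, in the respective bases given by those levels. The two relations agree exactly when $(B-B')f_i^{r_i}=0$. The parent values differ, so some mechanism has $\phi[x]\equiv1$ and $\phi[x']\equiv0$. Hence $B\ne B'$, and agreement has probability zero.

For (iii), write $H_e$ for the latent node with children $X_e$, write $p_e$ for its law, and put $p(h)=\prod_ep_e(h_e)$. Here $U_i$ is a function of $U_{-i}$ and has full support, so $\mathcal N_i=\{0\}$. By (7), $A$ is obtained from the array of joint probabilities of $(U_1,\dots,U_n)$ by an invertible matrix along each index. Such transformations preserve $D_S$, so we may work with that array.

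Call a collection of values $u_l$ *consistent* if all copies of each latent variable in it agree. A consistent $u_{-i}$ determines a full latent configuration $h$, because every latent node has at least two children. Thus $V_i$ consists of the arrays

$$F(u)=1\{u_{-i}\text{ is consistent}\}\,p(h)\,B_i(u_i,U_i(h)),\tag{9}$$

where $B_i$ is an arbitrary matrix and $U_i(h)$ is the value of $U_i$ in $h$.

Let $|S|\ge3$ and $F\in\bigcap_{i\in S}V_i$. Any two coordinates lie together in $u_{-i}$ for some $i\in S$, so $F$ is supported on consistent $u$. On this support, $F/p(h)$ is a function of $U_i(h)$ for each $i\in S$. Since $h$ ranges over a full product set, $F/p(h)$ depends only on $(h_e)_{e\supseteq S}$. Conversely, every such function arises in (9) from diagonal matrices. This gives the first formula.

Let $S=\{i,l\}$. On the support of $F$, all copies agree, except possibly the two copies $h_S$ and $h_S'$ of $H_S$. Given this support, (9) says exactly that $F/\prod_{e\ne S}p_e(h_e)$ is a function of $h_S$, $h'_S$ and the $h_e$ with $i\in e\ne S$. The same holds with $l$ in place of $i$. The intersection therefore corresponds to all functions of $(h_S,h'_S,(h_e)_{e\supsetneq S})$. Its dimension is $k_S^2\prod_{e\supsetneq S}k_e$, which is the second formula. ■

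**Proof of Theorem 7.** Let the row vector $p$ be the law of $U$. Let the row vector $\alpha_b^j$ have entries $p(u)f_X^j(b|u)$, so that $\sum_b\alpha_b^j=p$. Let $G_b^l$ be the $k\times c'$ stochastic matrix of $Y$ given $X=b$ and $U$, at level $l$. These are smooth coordinates on the interior of the parameter space. The data are the products $\alpha_b^jG_b^l$. The target is $pg$, where $g$ is column $y$ of $G_a^0$.

In each case we construct, on an open set of full measure, a smooth family of maps $\Phi_t$ such that $\Phi_0$ is the identity. For small $t\ne0$, the map $\Phi_t$ will preserve the data and change the target.

Suppose that $m\le(c-1)k$. The vectors $(\alpha_b^j)_b$ lie in the space of all $(\alpha_b)_b$ whose sum is a multiple of $p$. This space has dimension $(c-1)k+1$. For almost every parameter, these $m$ vectors together with $(1\{b=a\}p)_b$ are therefore linearly independent. Choose column vectors $v_b$, smoothly in the parameter, such that

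$$\sum_b\alpha_b^jv_b=0\ \text{ for all }j,\qquad pv_a=1.$$

Put $\zeta=(1,-1,0,\dots,0)$, and let $\Phi_t$ send

$$\alpha_b^j\mapsto\alpha_b^j(I+tv_b\zeta),\qquad G_b^l\mapsto(I+tv_b\zeta)^{-1}G_b^l.$$

This preserves $p$ and the data. It preserves the row sums of $G_b^l$ because $\zeta\mathbf 1=0$. The target changes by $-t\zeta g/(1+t\zeta v_a)$, and $\zeta g\ne0$ almost everywhere.

Suppose instead that $m'(c'-1)\le k-2$, and fix $b\ne a$. Almost everywhere, the vectors $\mathbf 1$, $g$ and the first $c'-1$ columns of all the $G_b^l$ are linearly independent. Choose a row vector $\eta$, smoothly in the parameter, with $\eta G_b^l=0$ for all $l$ and $\eta g=1$. Then $\eta\mathbf 1=0$. Let $\Phi_t$ add $t\eta$ to $p$ and to $\alpha_b^j$ for every $j$. The data are unchanged, and the target changes by $t$.

If some function of the data were correct on a set of positive measure, that set would contain a compact set $K$ of positive measure inside a small ball on which the construction is defined. As $t\to0$, the measure of $\Phi_t(K)$ tends to that of $K$. The set $\Phi_t(K)$ also lies in a neighbourhood of $K$ whose measure tends to that of $K$. Hence $K\cap\Phi_t(K)\ne\emptyset$ for small $t\ne0$. Two points of $K$ then have the same data and different targets, which is a contradiction. ■

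**Proof of Theorem 8.** Step 1 finds the ranks by Theorem 6(i). Fix $x$ and $y$, and put $\phi_i=\sum_jw_{i,j}f_i^j$ and $g_i=f_i^0(y_i|x_{pa(i)},\cdot)$. If $y_i=x_i$, then $\phi_i[x]=g_i$.

Suppose that $y_i\ne x_i$. The configurations $x^{i,b}$ all give the same values to the parents of $X_i$. By (7) and (8), the requirements on $w_i$ are thus equivalent to

$$s(\phi_i)=0,\qquad\phi_i(b|x_{pa(i)},\cdot)\equiv-1\{b=y_i\}g_i\pmod{\mathcal N_i}\quad\text{for }b\ne x_i.\tag{10}$$

The linear map

$$\phi\mapsto\Big(s(\phi),\ \big(\phi(b|x_{pa(i)},\cdot)\bmod\mathcal N_i\big)_{b\ne x_i}\Big)$$

is onto a space of dimension $(c_i-1)r_i+1$, and it is nonzero at $f_i^0$. By Lemma 11, the images of the levels in the design almost surely form a basis. Hence (10) has a unique solution $w_i$.

Summing (10) over $b\ne x_i$ and using $s(\phi_i)=0$ gives $\phi_i[x]\equiv g_i$ modulo $\mathcal N_i$. Therefore

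$$R_w=\beta(\phi_1[x],\dots,\phi_n[x])=\beta(g_1,\dots,g_n)=R(y|x).\qquad■$$

**Proof of Theorem 9.** Note that $\Lambda\ge1$. Put

$$\eta=\frac{\lambda^2}{300\,cd\,\Lambda^{2d+2}},\qquad\varepsilon=\frac{4c\Lambda^{d+1}\eta}{\lambda},\qquad\Delta=\frac{\lambda}{17\Lambda^2}.$$

For a set $Q$, let $p(x_Q|\mathbf j_Q)$ be the probability of $X_Q=x_Q$ given the levels assigned to $Q$. The other variables then follow the averages of their levels. Estimate this probability by $\hat p$, which is $m^{|Q|}$ times the observed frequency of $(x_Q,\mathbf j_Q)$. Each summand has size and variance at most $m^{|Q|}$. By Bernstein's inequality and a union bound, with probability at least $1-\alpha$ we have $|\hat p-p|\le\eta$ for all arguments with $|Q|\le2d+2$. Assume this event.

*Calibration.* For each $i$ and $a$, use linear programming to find $w$ with $\sum_jw_j=1$, $\|w\|_1\le\Lambda$ and

$$\Big|\sum_jw_j\,\hat p(b,x_Q|j,\mathbf j_Q)\Big|\le\Lambda\eta$$

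for all states $b\ne a$ of $X_i$, all $Q\not\ni i$ with $|Q|\le d$, and all $x_Q$ and $\mathbf j_Q$. The weights that represent $\delta_a$ are feasible. For any feasible $w$, the same sums with $p$ in place of $\hat p$ are at most $2\Lambda\eta$ in absolute value.

Put $\phi=\sum_jw_jf_i^j$, and fix a parent value $(v,u_i)$. Let $Q$ consist of $pa(i)$ and one other child of each latent parent of $X_i$, so that $|Q|\le d$. Let $x_Q$ extend $v$. For each $l\in Q$, take a deterministic mechanism that outputs $x_l$ exactly when the latent parents it shares with $X_i$ agree with $u_i$.

Expand these mechanisms in the levels and combine the sums above accordingly. The variables outside $Q\cup\{i\}$ sum out, and the result is $\phi(b|v,u_i)P(U_i=u_i)$. Its absolute value is at most $2\Lambda^{d+1}\eta$. Since $s(\phi)=1$, we obtain

$$\|\phi-\delta_a\|\le\varepsilon,\qquad\text{where }\|\phi\|=\max_z\sum_b|\phi(b|z)|.$$

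*Synthetic experiments.* The array $|\phi_i|$ is dominated by $\|\phi_i\|$ times a mechanism. Hence (1) gives $\|T(\phi_1,\dots,\phi_n)\|_1\le\prod_i\|\phi_i\|$. Consider the probability of given values of at most two variables, at given levels, when at most $2d$ other variables are set by intervention. Applying the calibrated weights to $\hat p$ estimates it with error at most

$$(1+\varepsilon)^{2d}-1+\Lambda^{2d}\eta\ \le\ 4d\varepsilon+\Lambda^{2d}\eta\ \le\ 17cd\Lambda^{2d}\eta/\lambda\ \le\ \Delta.$$

*Directed edges.* Say that a set $B\not\ni i$ with $|B|\le d$ *passes* if the following holds for every $B'$ of size at most $d$ that is disjoint from $B\cup\{i\}$: at each level of $X_i$, and for each $x_i$ and $x_B$, the estimates of $P(x_i|do(x_B,x_{B'}))$ vary by at most $2\Delta$ over $x_{B'}$.

If $B\supseteq pa(i)$, the true probability is $Ef_i^j[x]$. It does not depend on $x_{B'}$, so $B$ passes. Otherwise, take $B'=pa(i)\setminus B$. Some mechanism outputs $x_i$ exactly when $X_{B'}$ has one specified value. Expanding this mechanism in the levels shows that $Ef_i^j[x]$ varies over $x_{B'}$ by at least $1/\Lambda>4\Delta$ for some $j$. So $B$ fails. Thus $pa(i)$ is the smallest passing set.

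*Common latent parents.* Fix $x$ and $i\ne l$. Setting the variables in $(pa(i)\cup pa(l))\setminus\{i,l\}$ gives an estimate of $E(f_i^j[x]f_l^{j'}[x])$ within $\Delta$. The two means are also estimated within $\Delta$, so the covariance is estimated within $4\Delta$.

Without a common latent parent, all these covariances are zero. If there is such a parent, the indicator of one of its states has variance at least $\lambda/2$. Expanding this indicator in the levels of both variables shows that some covariance has absolute value at least $\lambda/(2\Lambda^2)>8\Delta$. Thresholding the absolute estimates at $4\Delta$ therefore gives the correct answer.

There are $(ncm)^{O(d)}$ constraints and tests in all, which gives the running time. ■

**Proof of Theorem 10.** Fix $x$ and $y$. Call $w$ *admissible* if each $w_i$ is rational and finitely supported, is the unit mass at level 0 when $y_i=x_i$, and has sum zero otherwise. When $y_i\ne x_i$, let $\rho_i(w)$ be the supremum of the absolute value of the left side of (3), over all $b\ne x_i$ and all $\mathbf j_{-i}$. Otherwise put $\rho_i(w)=0$. We first show that

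$$|R_w-R(y|x)|\le B(w):=\Lambda^{n-1}\sum_{i=1}^n(c_i-1)\rho_i(w)\prod_{l<i}\|w_l\|_1.\tag{11}$$

Define $\phi_i$ and $g_i$ as in the proof of Theorem 8. For $y_i\ne x_i$ and $b\ne x_i$, put

$$e_{i,b}=\phi_i(b|x_{pa(i)},\cdot)+1\{b=y_i\}g_i.$$

By (7), $|\beta|\le\rho_i(w)$ when its $i$th argument is $e_{i,b}$ and its other arguments have the form $f_l^{j_l}[x^{i,b}]$. By richness, every profile of $X_l$ is an $L^1$ limit of combinations of the $f_l^j[x^{i,b}]$ with $\ell_1$ norm at most $\Lambda$. These combinations are uniformly bounded, so we can pass to the limit in $\beta$. Hence $|\beta|\le\Lambda^{n-1}\rho_i(w)$ when the other arguments are arbitrary profiles.

We have $\phi_i[x]-g_i=-\sum_{b\ne x_i}e_{i,b}$ when $y_i\ne x_i$, and $\phi_i[x]=g_i$ otherwise. Moreover,

$$R_w-R(y|x)=\sum_i\beta\big(\phi_1[x],\dots,\phi_{i-1}[x],\ \phi_i[x]-g_i,\ g_{i+1},\dots,g_n\big).$$

Each $g_l$ is a profile, and each $\phi_l[x]$ is a combination of profiles with weights $w_l$. This proves (11).

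Next apply richness to the transfer that equals $g_i$ at $x_i$ and $-g_i$ at $y_i$. It gives weights of norm at most $\Lambda$ for which all $e_{i,b}$ tend to zero in $L^1$ and the sum of the weights tends to zero. A vanishing adjustment makes these weights admissible. Since $\rho_i(w)\le\max_bE|e_{i,b}|$, we obtain $\inf_wB(w)=0$.

With $N$ individuals, let $M_N$ be the largest $M$ such that every arm in $\{0,\dots,M\}^n$ has at least $\sqrt N$ individuals. Almost surely, $M_N$ is defined for large $N$ and tends to infinity. There are at most $\sqrt N$ such arms. By Hoeffding's inequality and the Borel–Cantelli lemma, the largest error of their empirical distributions tends to zero almost surely.

Compute $\hat R_w$ and $\hat B(w)$ from the empirical distributions, restricting the suprema to levels at most $M_N$ and using zero for empty arms. Then, almost surely, $\hat R_w\to R_w$ and $\hat B(w)\to B(w)$ for every admissible $w$.

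List the admissible weights as $w^1,w^2,\dots$, with each appearing infinitely often. Let $I_s$ be the closed interval with centre $\hat R_{w^s}$ and radius $\hat B(w^s)+1/s$. Output the midpoint of $I_1\cap\dots\cap I_s$ for the largest $s\le N$ for which this intersection is nonempty.

For any fixed $s_0$, inequality (11) implies that $I_1,\dots,I_{s_0}$ eventually all contain $R(y|x)$. The output then lies in $I_{s_0}$, so its limiting error is at most $2B(w^{s_0})+2/s_0$. The infimum of this bound over $s_0$ is zero. ■

## References

E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132, 2009.

M. M. Ansanelli, E. Wolfe and R. W. Spekkens. Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes. arXiv:2407.01686, 2024.

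A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 92:1171–1176, 1997.

V. Chernozhukov and C. Hansen. An IV model of quantile treatment effects. *Econometrica*, 73:245–261, 2005.

D. Choo, K. Shiragur and A. Bhattacharyya. Verification and search algorithms for causal DAGs. In *Advances in Neural Information Processing Systems*, 2022.

S. Han and H. Xu. On quantile treatment effects, rank similarity, and variation of instrumental variables. Preprint, 2023.

A. Hauser and P. Bühlmann. Two optimal strategies for active learning of causal models from interventional data. *International Journal of Approximate Reasoning*, 55:926–939, 2014.

Y.-B. He and Z. Geng. Active learning of causal networks with intervention experiments and optimal designs. *Journal of Machine Learning Research*, 9:2523–2547, 2008.

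J. J. Heckman and R. Pinto. Unordered monotonicity. *Econometrica*, 86:1–35, 2018.

X. Hou, K. Park and H. Li. Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856, 2026.

G. W. Imbens and J. D. Angrist. Identification and estimation of local average treatment effects. *Econometrica*, 62:467–475, 1994.

J. Jelisiejew, J. M. Landsberg and A. Pal. Concise tensors of minimal border rank. *Mathematische Annalen*, 388, 2024.

M. Kocaoglu, K. Shanmugam and E. Bareinboim. Experimental design for learning causal graphs with latent variables. In *Advances in Neural Information Processing Systems*, 2017.

M. Kocaoglu, A. Jaber, K. Shanmugam and E. Bareinboim. Characterization and learning of causal graphs with latent variables from soft interventions. In *Advances in Neural Information Processing Systems*, 2019.

M. D. Mazurek, M. F. Pusey, K. J. Resch and R. W. Spekkens. Experimentally bounding deviations from quantum theory in the landscape of generalized probabilistic theories. *PRX Quantum*, 2:020302, 2021.

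W. Miao, Z. Geng and E. J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105:987–993, 2018.

J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.

T. S. Richardson and J. M. Robins. Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington, 2013.

I. Shpitser and J. Pearl. Effects of treatment on the treated: Identification and generalization. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, 2009.

K. Temme, S. Bravyi and J. M. Gambetta. Error mitigation for short-depth quantum circuits. *Physical Review Letters*, 119:180509, 2017.

E. Vytlacil and N. Yildiz. Dummy endogenous variables in weakly separable models. *Econometrica*, 75:757–779, 2007.

M. Wienöbst, M. Bannach and M. Liśkiewicz. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *Journal of Machine Learning Research*, 24, 2023.
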